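# A Spectral Characterization of the Robust Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust fundamental lemma bounds the singular values of input/state data from below by the excitation level of the input, multiplied by a constant that depends on the system. We estimate the best such constant from both sides, for every real $n\times n$ state matrix, stable or not. The constant compares noise-free data of depth $\ell$ with the $k$-step controllability Gramian, and it must be valid for all input matrices and all initial states. Suppose that the excitation order $L$ exceeds an absolute multiple of $n+k+\ell$. Then the logarithm of the constant is given by one explicit functional of the eigenvalues, up to absolute factors in the functional and in $L$, and an additive term $O(1+\log(1+k/\ell))$. For spectral radius at most one and $k\le\ell$, this yields an area test that decides, up to an absolute factor in $L$, whether the lemma holds with a dimension-free constant. For example, when $k=\ell\le n$, an undamped cyclic shift needs order $O(n)$, whereas a stable diffusion needs order $\Theta(n^{4/3}\ell^{1/3})$. The same functional limits every open-loop experiment of a given length, even one designed with knowledge of the state matrix.

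## 1. Introduction

Willems et al. (2005) showed that a persistently exciting input makes the input/state data matrix of a controllable linear system full rank, whatever the initial state. Much of data-driven control rests on this fact. With noisy data, the relevant quantity is the smallest singular value of that matrix. Coulson, van Waarde and Dörfler (2022) therefore measured excitation by the smallest singular value $\alpha$ of an input Hankel matrix. They proved the lower bound $\alpha\rho_0/\sqrt{n+1}$ for the data, where the system constant $\rho_0$ is shown to be positive by compactness; see also Coulson et al. (2023).

Later work made the constant explicit. Berberich et al. (2022), following Green and Moore (1986), eliminate the state with the Cayley–Hamilton theorem and obtain a multiple of the controllability Gramian. Shakouri et al. (2026) use this elimination to design experiments under bounded noise. Peregudin and Dinh (2026) show, for stabilization experiments started at rest, that spectral separation near the unit circle makes short experiments nearly optimal, with constants that depend on $n$. These are sufficient conditions. The rank statement has a converse (Shakouri et al., 2025), but these works leave the quantitative question open: which dynamics pass excitation from the input to the data, and which order of excitation do they need?

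We answer this question for every state matrix $A$, in the worst case over input matrices and initial states. Let $\gamma$ be the fraction of the white-noise benchmark that is guaranteed by excitation of order $L$, and let $K=k+\ell$. For $L$ above an absolute multiple of $n+K$ we prove
$$
2^{-1/2}\,e^{-C\Phi(K,\,L/C_1)}\ \le\ \gamma\ \le\ C\sqrt{K/\ell}\;e^{-c\,\Phi(K,\,C_2L)} .
$$
All constants are absolute, and $\Phi$ is computed from the roots of the minimal polynomial of $A$. For a cyclic matrix of spectral radius at most one, $\Phi(K,N)$ measures the region
$$
\{\,|z|<1:\ \operatorname{Re}\operatorname{tr}\,(I+zA)(I-zA)^{-1}\ge N\,\}.
$$
No stability, norm bound, diagonalizability or eigenvalue separation is assumed.

The lower bound replaces the Cayley–Hamilton filter by a longer filter adapted to the spectrum. Finding it is a problem on polynomials with prescribed zeros and small norm; see Totik and Varjú (2007) for zeros on the circle. Our construction adapts a regularization idea from the proof of the Beurling–Malliavin theorem by Mashreghi, Nazarov and Havin (2006). The upper bound constructs an input matrix whose strong response can be cancelled by the initial state.

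Section 2 states the problem. Section 3 proves the main result, Section 4 evaluates it on four families of systems, and Section 5 concludes.

*Notation:* We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. The spectral radius is $\rho(A)$, and $\sigma_{\min}(Z)=\lambda_{\min}(ZZ^\top)^{1/2}$. The block Hankel matrix $\mathcal H_L(u_{[0,T-1]})$ has the consecutive windows of length $L$ as its columns. For an angle, $|\theta|$ is the distance to $2\pi\mathbb Z$, and angular integrals are over one period.

We identify a sequence with its series $g=\sum_{j\ge0}g_jz^j$. Its truncation to degrees less than $K$ is $[g]_K$. The norm $\|g\|$ is the $\ell^2$ norm of the coefficients, which equals the normalized $L^2$ norm on the unit circle, and $\|g\|_\infty$ is the supremum on that circle. We use the Fejér–Riesz theorem: a positive trigonometric polynomial of degree at most $r$ equals $|q|^2$ on the circle, for a polynomial $q$ of degree at most $r$ without zeros in the closed unit disc. If the trigonometric polynomial is even, $q$ can be chosen real.

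## 2. Problem Statement

We study the system
$$
x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m, \tag{1}
$$
and its data matrix of depth $\ell\ge1$,
$$
Z=\begin{bmatrix}\mathcal H_1(x_{[0,T-\ell]})\\ \mathcal H_\ell(u_{[0,T-1]})\end{bmatrix}.
$$

**Definition 2.1** (Coulson et al., 2022). The input is *$\alpha$-persistently exciting of order $L$* if $\sigma_{\min}(\mathcal H_L(u_{[0,T-1]}))\ge\alpha>0$.

Such an input is also $\alpha$-persistently exciting of every smaller order. For $k\ge0$ put
$$
W_k=\sum_{j=0}^{k-1}A^jBB^\top(A^\top)^j,\qquad \mathcal W=\operatorname{diag}(W_k,I_{m\ell}),\qquad K=k+\ell .
$$
The matrix $\mathcal W$ is the covariance of a column of $Z$ after unit white noise has driven the system from rest for $k$ steps. It is positive definite once $k$ reaches the controllability index.

**Definition 2.2.** The constant $\gamma_A(k,\ell,L)$ is the largest $\gamma\ge0$ such that
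$$
ZZ^\top\succeq\gamma^2\alpha^2\,\mathcal W \tag{2}
$$
for all $m$, $B$, $T$, $\alpha$ and all trajectories of (1) whose input is $\alpha$-persistently exciting of order $L$.

This constant does not depend on the state coordinates. It separates the loss of excitation from weak controllability, which is recorded in $\mathcal W$. If (1) has an output, the input/output Hankel matrix is a fixed matrix times $Z$, so (2) bounds it as well.

**Example 2.1.** Let $A=\lambda>1$, $B=1$, $\ell=1$ and $k\ge1$. A unit pulse at time $L-1$, in a record of length $2L-1$, is $1$-persistently exciting of order $L$. If $x(0)=-\lambda^{-L}$, the pulse brings the state to zero, and $\sum_tx(t)^2\le1/(\lambda^2-1)$. Since $W_k\ge\lambda^{2k-2}$, we get $\gamma_A\le\lambda^{1-k}/\sqrt{\lambda^2-1}$ for every $L$. $\bullet$

Here the free response hides the effect of the input. We will see that stable modes can do the same when they act together.

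**Problem 2.1.** Determine the size of $\gamma_A(k,\ell,L)$ from the spectrum of $A$.

## 3. Main Result

Let $\lambda_1,\dots,\lambda_d$ be the roots of the minimal polynomial of $A$, with multiplicity. The role of this polynomial in the rank statement was noted by Yu et al. (2021). Put $\lambda_i^*=\lambda_i$ if $|\lambda_i|\le1$ and $\lambda_i^*=1/\bar\lambda_i$ otherwise. Write
$$
\lambda_i^*=e^{-a_i-\mathrm i\theta_i},\quad a_i\in[0,\infty],\qquad
D(z)=\prod_i(1-\lambda_iz),\qquad D_*(z)=\prod_i(1-\lambda_i^*z),
$$
and let $a=\log\max\{1,\rho(A)\}$. Define
$$
P(s,\theta)=\frac{1-e^{-2s}}{|1-e^{-s+\mathrm i\theta}|^2},\qquad
\psi(s,\theta)=\sum_{i=1}^dP(s+a_i,\theta-\theta_i).
$$
Thus $P$ is the Poisson kernel, and $\psi(s,\cdot)$ is the group delay of the all-pass filter with poles $e^{-s}\lambda_i^*$.

**Definition 3.1.** For real $N\ge3d$ and $\tau>0$, let
$$
h_N(\theta)=\sup\{s>0:\psi(s,\theta)\ge N\},\qquad \sup\emptyset=0,
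$$
$$
V_N(\tau)=\max_\theta\Big[N\!\int h_N(\varphi)P(\tau,\theta-\varphi)\,d\varphi+\sum_{|\lambda_i|>1}a_iP(\tau,\theta-\theta_i)\Big].
$$
The *spectral loss* of $A$ is
$$
\Phi(K,N)=\inf_{\tau>a}\big(K\tau+V_N(\tau)\big).
$$

In words, $h_N(\theta)$ is the extra damping that brings the group delay at frequency $\theta$ below $N$. We have $h_N\le1$, because $\psi(s,\theta)\le d\coth(s/2)$. By the maximum principle, $V_N$ is nonincreasing.

We need three elementary facts. First,
$$
P(s,\theta)\asymp\frac{\hat s}{\hat s^2+|\theta|^2},\qquad \hat s=\min\{s,1\}. \tag{3}
$$
Second, by (3) there is an absolute $C_0\ge1$ such that
$$
P(s',\theta')\ge P(s,\theta)/C_0\quad\text{if } s/4\le s'\le4s,\ \ |\theta-\theta'|\le s. \tag{4}
$$
The same inequality then holds for $\psi$. Third, differentiation in $s$ gives
$$
\log\frac{e^{s_2/2}\,|1-e^{-s_2+\mathrm i\theta}|}{e^{s_1/2}\,|1-e^{-s_1+\mathrm i\theta}|}=\frac12\int_{s_1}^{s_2}P(s,\theta)\,ds,\qquad 0\le s_1<s_2. \tag{5}
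$$

The unstable roots enter through $U=\Lambda D_*/D$, where $\Lambda=\prod_i\max\{1,|\lambda_i|\}$. We have $|U|=1$ on the circle, and $1/U$ is a Blaschke product with zeros $1/\lambda_i$ for $|\lambda_i|>1$. By (4) and (5),
$$
\log|U(e^{-\tau+\mathrm i\theta})|\asymp\sum_{|\lambda_i|>1}a_iP(\tau,\theta-\theta_i)\qquad(\tau\ge2a,\ \tau>0). \tag{6}
$$

To a vector $v=(\xi,\eta_0,\dots,\eta_{\ell-1})\in\mathbb R^{n+m\ell}$ we attach the signal $y=v^\top Z$ and the series
$$
G(z)=\sum_{j=0}^{\ell-1}\eta_j^\top z^{\ell-1-j}+z^\ell\xi^\top(I-zA)^{-1}B .
$$
Then
$$
y(t)=\xi^\top A^tx(0)+(Gu)_{t+\ell-1},\qquad v^\top\mathcal Wv=\|[G]_K\|^2. \tag{7}
$$

The first three lemmas lead to the lower bound on $\gamma_A$. We begin by reducing it to the design of a scalar filter.

**Lemma 3.1.** Let $f=Dq$, where $q$ is a polynomial of degree at most $M-1-d$. Suppose that $\|f\|_\infty\le1$, and that $|f(z)|\ge\mu>0$ for $|z|\le e^{-\tau}$, where $\tau>0$. Then $\gamma_A(k,\ell,L)\ge\mu e^{-K\tau}$ for all $L\ge M+\ell-1$.

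*Proof.* The minimal polynomial annihilates $A$. Hence $\sum_jf_jA^{t-j}=0$ for $t\ge M-1$, and $D(z)(I-zA)^{-1}$ is a polynomial of degree less than $d$. So $p=fG$ is a polynomial of degree at most $M+\ell-2$, and (7) gives
$$
\sum_{j=0}^{M-1}f_j\,y(t-j)=\sum_{j=0}^{M+\ell-2}p_j\,u(t+\ell-1-j),\qquad M-1\le t\le T-\ell. \tag{8}
$$
The left side has norm at most $\|f\|_\infty\|y\|\le\|y\|$. The right side is the reversed coefficient vector of $p$ times $\mathcal H_{M+\ell-1}(u_{[0,T-1]})$, so its norm is at least $\alpha\|p\|$. Finally, with $r=e^{-\tau}$, the identity $G=p/f$ gives
$$
r^K\|[G]_K\|\le\|G(r\,\cdot)\|\le\|p\|/\mu .\qquad\blacksquare
$$

A polynomial with small group delay has a short multiple of almost constant modulus. The proof uses a Bernstein-type inequality for model spaces; compare Dyakonov (2002).

**Lemma 3.2.** Let $\tilde D=\prod_{i=1}^d(1-\tilde\lambda_iz)$ with all $|\tilde\lambda_i|<1$. Suppose that $\sum_i(1-|\tilde\lambda_i|^2)/|1-\tilde\lambda_i\zeta|^2\le\Psi$ for $|\zeta|=1$. For every integer $M\ge9\Psi$ there is a polynomial $q$ of degree at most $M-1-d$ with $\frac12\le|\tilde Dq|^2\le1$ on the closed disc.

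*Proof.* The sum in the hypothesis has mean $d$, so $M>d$. It equals $|\Theta'(\zeta)|$ for the Blaschke product $\Theta=\prod_i(z-\overline{\tilde\lambda_i})/\tilde D$.

Let $\mathcal K=H^2\ominus\Theta H^2$, where $H^2$ is the Hardy space, and let $g\in\mathcal K$. The reproducing kernel of $\mathcal K$ has diagonal $(1-|\Theta(z)|^2)/(1-|z|^2)$, which tends to $|\Theta'|$ at the circle. Thus $|g(\zeta)|^2\le\Psi\|g\|^2$. The space $\mathcal K$ is invariant under the backward shift, so the same bound holds for the tail $g-[g]_M$. Therefore
$$
|[g]_M(\zeta)|^2\le4\Psi\|g\|^2 .
$$

On the circle, $\bar\Theta g$ has only negative frequencies. Hence
$$
0\ge\langle-\mathrm i\partial_\theta(\bar\Theta g),\bar\Theta g\rangle=\sum_jj|g_j|^2-\langle|\Theta'|g,g\rangle .
$$
It follows that $\|[g]_M\|^2\ge(1-\Psi/M)\|g\|^2$. Combining the two bounds gives
$$
|[g]_M(\zeta)|^2\le\tfrac M2\,\|[g]_M\|^2. \tag{9}
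$$

Among the polynomials of degree less than $M$, the truncations $[g]_M$ form the orthogonal complement of the multiples of $\prod_i(z-\overline{\tilde\lambda_i})$. Let $(e_j)$ be an orthonormal basis of these multiples. The diagonal of a reproducing kernel is additive over orthogonal sums, and for the whole polynomial space it equals $M$ on the circle. So (9) implies
$$
\tfrac12\le M^{-1}\sum_j|e_j(\zeta)|^2\le1 .
$$
The middle expression is $|\tilde D|^2$ times a positive trigonometric polynomial of degree at most $M-1-d$. Let $q$ be the Fejér–Riesz factor of that trigonometric polynomial. Since $\tilde Dq$ has no zeros in the closed disc, both bounds extend to the disc. $\blacksquare$

Next we damp the roots until Lemma 3.2 applies. Damping one group of roots raises the group delay at other frequencies, so the profile $h_N$ has to be regularized first.

**Lemma 3.3.** Let $N\ge3d+K$. There are numbers $\varepsilon_i\ge0$ with $a_i+\varepsilon_i>0$, and a number $\bar h\ge0$, such that for all $\theta$ and all $\tau>0$:

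1. $\sum_iP(a_i+\varepsilon_i,\theta-\theta_i)\lesssim N$;
2. $K\bar h\lesssim K\tau+V_N(\tau)$;
3. $\sum_i\int_0^{\varepsilon_i}P(\tau+a_i+s,\theta-\theta_i)\,ds\lesssim V_N(\tau)$ if $\tau\ge\bar h$.

*Proof.* Let $h=h_{C_0N}$ and $\bar h=\sup h\le1$. If $\bar h=0$, then $\psi<C_0N$ everywhere. In that case all $a_i$ are positive and we take $\varepsilon_i=0$. Assume now that $\bar h>0$.

*Step 1: regularization.* Define
$$
\beta(\theta)=\sup_{\varphi:\,h(\varphi)>0}h(\varphi)\Big(1+\frac{|\theta-\varphi|}{h(\varphi)}\Big)^{-2}.
$$
This function is positive and $2$-Lipschitz, and $h\le\beta\le\bar h$. Moreover,
$$
\beta(\theta)\ge\beta(\varphi)\Big(1+\frac{|\theta-\varphi|}{\beta(\varphi)}\Big)^{-2}. \tag{10}
$$
Indeed, each function $\sigma(1+|\cdot-\varphi_0|/\sigma)^{-2}$ satisfies (10), because it is at most $\sigma$ and $1+r+r'\le(1+r)(1+r')$ for $r,r'\ge0$. The right side of (10) increases with $\beta(\varphi)$, so the inequality passes to the supremum.

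Let $I=\{i:a_i\le\beta(\theta_i)\}$. Put $\varepsilon_i=\beta(\theta_i)$ for $i\in I$ and $\varepsilon_i=0$ otherwise. For $i\in I$, let $J_i$ be the arc of radius $\varepsilon_i/4$ about $\theta_i$. On $J_i$ we have $\varepsilon_i/2\le\beta\le3\varepsilon_i/2$, and so $P(\beta(\varphi)+a_i,\varphi-\theta_i)\gtrsim1/\varepsilon_i$. Since $\beta\ge h$,
$$
\sum_{i\in I}\varepsilon_i^{-1}\mathbf 1_{J_i}(\varphi)\lesssim\psi(\beta(\varphi),\varphi)\le C_0N. \tag{11}
$$

*Step 2: the new group delay.* Fix $\theta$ and let $b=\beta(\theta)$. If $i\notin I$, then $b\le a_i+2|\theta-\theta_i|$. By (3), $P(a_i,\theta-\theta_i)\lesssim P(a_i+b,\theta-\theta_i)$. These roots therefore contribute $\lesssim\psi(b,\theta)\le C_0N$.

For $i\in I$, we use (4), average over $J_i$ and apply (11). This gives
$$
\sum_{i\in I}P(a_i+\varepsilon_i,\theta-\theta_i)\lesssim N\int\frac{\beta(\varphi)\,d\varphi}{\beta(\varphi)^2+|\theta-\varphi|^2}.
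$$
Write $r=|\theta-\varphi|$. For $r\le b/4$ the integrand is at most $2/b$. For $r>b/4$ we have $\beta(\varphi)\le6r$, and (10) gives $\beta(\varphi)^3\le49br^2$. There the integrand is $\lesssim b^{1/3}r^{-4/3}$. The integral is thus bounded by an absolute constant, which proves statement 1.

*Step 3: the cost of damping.* Apply the Vitali covering lemma to the arcs of radius $h(\varphi)>0$ about $\varphi$. It yields disjoint arcs, with centers $\varphi_j$ and radii $s_j=h(\varphi_j)$, with the following property. For every $\varphi$ with $h(\varphi)>0$, some $j$ satisfies $h(\varphi)\le2s_j$ and $|\varphi-\varphi_j|\le3s_j$. Consequently
$$
\beta(\varphi)\lesssim\sum_js_j^2\,P(s_j,\varphi-\varphi_j). \tag{12}
$$
Since $\psi(s_j,\varphi_j)=C_0N$, inequality (4) shows that $h_N\ge s_j$ on the $j$th arc. Hence $V_N(\tau)\ge V_N(s_j)\gtrsim Ns_j\ge Ks_j$ for $\tau\le s_j$. For $\tau>s_j$ we have $Ks_j\le K\tau$. As $\bar h\le2\sup_js_j$, statement 2 follows.

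Finally, let $\tau\ge\bar h$. By (4), the left side of statement 3 is $\lesssim\sum_{i\in I}\varepsilon_iP(\tau,\theta-\theta_i)$. Using (4) again, we obtain
$$
\begin{aligned}
\sum_{i\in I}\varepsilon_iP(\tau,\theta-\theta_i)
&\lesssim N\int\beta(\varphi)P(\tau,\theta-\varphi)\,d\varphi\\
&\lesssim N\sum_js_j^2\,P(\tau+s_j,\theta-\varphi_j)\\
&\lesssim N\int h_N(\varphi)P(\tau,\theta-\varphi)\,d\varphi\ \le\ V_N(\tau).
\end{aligned}
$$
The first line uses (11). The second uses (12) and the semigroup property of the Poisson kernel. The third uses that $h_N\ge s_j$ on the disjoint arcs. $\blacksquare$

The upper bound on $\gamma_A$ rests on a single transfer function. Its first coefficients are large, yet it has small gain on every short multiple of $D$. Set $C_2=8C_0$.

**Lemma 3.4.** Let $L\ge d$. There is a real polynomial $R$ of degree at most $d$, without zeros in the closed disc, such that $H=R/D$ has the following properties.

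1. $\|Rq\|\le\sqrt2\,\|Dq\|$ for all polynomials $q$ of degree less than $L$.
2. For every integer $1\le j\le K$ there is a real polynomial $G_0\ne0$ of degree less than $j$ with
$$
\|[G_0H]_K\|\gtrsim\sqrt{j/K}\;e^{c\,\Phi(K,C_2L)}\,\|G_0\|,
$$
where $c>0$ is absolute.

*Proof. Step 1: construction.* For $s\ge0$ let $D_s(z)=e^{sd/2}D_*(e^{-s}z)$, and let $D^\#(z)=\prod_i(z-\overline{\lambda_i^*})$. Factor by factor, $|D_s|=|D^\#|$ on the circle $|z|=e^{s/2}$. If $\deg q<L$, then $\deg D^\#q<2L$, and so
$$
\|D_sq\|\le\|(D_sq)(e^{s/2}\cdot)\|=\|(D^\#q)(e^{s/2}\cdot)\|\le e^{Ls}\|D_*q\|. \tag{13}
$$
On the unit circle define
$$
\omega=1+L\int_0^\infty e^{-3Ls}\,|D_s/D_*|^2\,ds .
$$
There $|D|=\Lambda|D_*|$, so $|D|^2\omega$ is a positive, even trigonometric polynomial of degree at most $d$. Let $R$ be its real Fejér–Riesz factor. Squaring (13) and integrating in $s$ proves statement 1.

*Step 2: a point where $1/H$ is small.* Let $N=C_2L$ and $\Phi=\Phi(K,N)$. By (5),
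$$
|D_s/D_*|^2(e^{\mathrm i\theta})=\exp\int_0^s\psi(s',\theta)\,ds'.
$$
Suppose that $\sigma=h_N(\theta)>0$. By (4), $\psi(s',\theta)\ge8L$ for $\sigma/2\le s'\le\sigma$. So the last display is at least $e^{4L\sigma}$ for $s\ge\sigma$, and
$$
\omega(e^{\mathrm i\theta})\ge1+\tfrac13e^{L\sigma}\ge e^{L\sigma/2}.
$$
Thus $\log\omega\ge Lh_N/2$ at every angle.

The function $F=1/H$ is analytic on the closed disc, and $\|F\|_\infty\le1$. We have $H=U\cdot R/(\Lambda D_*)$. Since $R$ and $D_*$ have no zeros in the open disc, $\log|R/(\Lambda D_*)|$ is the Poisson integral of $\frac12\log\omega$. Together with (6), this gives
$$
\max_{|z|=e^{-\tau}}\log|H(z)|\gtrsim V_N(\tau)\qquad(\tau\ge2a,\ \tau>0). \tag{14}
$$

If $\Phi\le4$, statement 2 holds with $G_0=1$, because $|H(0)|\ge1$. Otherwise let $\tau_0=\Phi/(2K)$.

- If $\tau_0\ge2a$, the definition of $\Phi$ gives $V_N(\tau_0)\ge\Phi/2$. We let $z_0$ be a maximizer in (14) for $\tau=\tau_0$.
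- If $\tau_0<2a$, then $Ka>\Phi/4$. We let $z_0=1/\lambda_i$ with $|\lambda_i|=\rho(A)$, so that $F(z_0)=0$.

In both cases, for an absolute $c>0$,
$$
|z_0|\le e^{-1/K},\qquad |F(z_0)|+|z_0|^K\le2e^{-c\Phi}. \tag{15}
$$

*Step 3: from a point to coefficients.* This step is the easy direction of the corona criterion for invertibility (Fuhrmann, 1968). Let $G_0=\sum_{i<j}\bar z_0^{\,i}z^i$ and $Q=[G_0H]_K$. Then $G_0=[FQ]_K$, and the tail $FQ-G_0$ has norm at most $\|Q\|$. The Cauchy–Schwarz inequality gives
$$
\|G_0\|^2=G_0(z_0)\le\frac{|F(z_0)|+|z_0|^K}{\sqrt{1-|z_0|^2}}\,\|Q\|.
$$
Also $\|G_0\|^2(1-|z_0|^2)=1-|z_0|^{2j}\gtrsim j/K$. With (15), this proves the inequality in statement 2 for a complex $G_0$. Since $H$ is real, both squared norms in that inequality split over the real and imaginary parts of the coefficients of $G_0$. One of these parts is the required real polynomial. $\blacksquare$

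We can now solve Problem 2.1.

**Theorem 3.1.** There are absolute constants $c,C,C_1,C_2>0$ with the following properties. Let $A$ be any real square matrix, with minimal polynomial of degree $d$. Let $k\ge0$, $\ell\ge1$ and $K=k+\ell$.

**(a)** If $L\ge C_1(3d+K)$, then
$$
2^{-1/2}\,e^{-C\Phi(K,\,L/C_1)}\ \le\ \gamma_A(k,\ell,L)\ \le\ C\sqrt{K/\ell}\;e^{-c\,\Phi(K,\,C_2L)} .
$$

**(b)** For every input $u$ of length $T\ge d+\ell$, with any number of channels, there are $B$ and $x(0)$ such that $ZZ^\top\succeq\delta^2\mathcal W$ implies
$$
\delta\le C\sqrt K\,e^{-c\,\Phi(K,\,C_2T)}\,\|u\| .
$$

*Proof. Lower bound in (a).* Let $N=L/C_1$, with $C_1$ fixed below, and apply Lemma 3.3. Put $\tilde\lambda_i=e^{-\varepsilon_i}\lambda_i^*$. By statement 1 of that lemma, Lemma 3.2 applies with some $M\lesssim N$ and yields a polynomial $q$. Since $\ell\le N$, an absolute choice of $C_1$ ensures $M+\ell-1\le L$. Define
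$$
E=e^{\sum_i\varepsilon_i/2}\,\tilde D/D_*,\qquad f=\frac{\tilde Dq}{EU}.
$$
Then $f$ is a constant multiple of $Dq$. By (5), $|E|\ge1$ on the circle, so $\|f\|_\infty\le1$.

Fix $\tau>a$ and let $\tau'=\max\{2\tau,\bar h\}$. By (5), (6) and statement 3 of Lemma 3.3,
$$
\log|EU|\lesssim V_N(\tau')\le V_N(\tau)\qquad\text{on }|z|=e^{-\tau'} .
$$
The function $EU$ is analytic on and inside this circle. Hence $|f|\ge2^{-1/2}e^{-CV_N(\tau)}$ for $|z|\le e^{-\tau'}$. By statement 2 of Lemma 3.3, $K\tau'\lesssim K\tau+V_N(\tau)$. Now apply Lemma 3.1 and optimize over $\tau$.

*Realization.* For the other two claims, choose $\xi\in\mathbb R^n$ such that $\xi^\top,\xi^\top A,\dots,\xi^\top A^{d-1}$ are linearly independent. Such a vector exists by the rational canonical form. The *free responses* $e(t)=\xi^\top A^tx$ are then exactly the real sequences with $(De)_t=0$ for $t\ge d$.

Let $G$ be a real series such that $DG$ is a polynomial of degree less than $d+\ell$. Its coefficients from index $\ell$ onward form a free response. Therefore $G$ has the form used in (7), for suitable $\eta_j\in\mathbb R$ and $B\in\mathbb R^{n\times1}$.

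*Upper bound in (a).* Take $H$ and $G_0$ from Lemma 3.4 with $j=\ell$, and realize $G=G_0H$ as above. On real polynomials $p$ of degree less than $L$, consider the quadratic forms
$$
\Gamma_0(p)=\sum_{t\ge L-1}(p/R)_t^2,\qquad \Gamma_1(p)=\|p/H\|^2 .
$$
If $\Gamma_0(p)=0$, then $p=Rq$ for a polynomial $q$ of degree less than $L$. In that case $\Gamma_1(p)=\|Dq\|^2\ge\|p\|^2/2$. By compactness of the unit sphere, there is a $\kappa$ with $\kappa^2\Gamma_0(p)+\Gamma_1(p)\ge\|p\|^2/3$ for all $p$.

Let the input consist of the first $T=2T_0$ coefficients of
$$
u(z)=\kappa/R+z^{T_0}/H .
$$
Up to reversal of the coefficients of $p$, the Gram form of its Hankel matrix of depth $L$ is $\sum_{t=L-1}^{T-1}(pu)_t^2$. The coefficients of $1/R$ and $1/H$ decay geometrically, so this form tends to $\kappa^2\Gamma_0+\Gamma_1$ as $T_0\to\infty$. For large $T_0$ the input is therefore $\frac12$-persistently exciting of order $L$.

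On the other hand, $Gu=\kappa G_0/D+z^{T_0}G_0$. The coefficients of $G_0/D$ from index $\ell-1$ onward form a free response, so a suitable $x(0)$ cancels the first term in (7). Then $\|y\|\le\|G_0\|$, and (2) gives
$$
\tfrac12\,\gamma_A\,\|[G_0H]_K\|\le\|G_0\| .
$$
Statement 2 of Lemma 3.4 completes the proof of (a).

*Proof of (b).* By setting the other columns of $B$ and entries of $\eta_j$ to zero, we may assume that $m=1$. Apply Lemma 3.4 with $L=T$ and $j=1$, and realize $G=H$.

The free responses on $[0,T-1]$ are the common kernel of the functionals $e\mapsto(Dqe)_{T-1}$ with $\deg q\le T-1-d$. Such a functional has norm $\|Dq\|$. The distance from $[Hu]_T$ to the free responses is thus
$$
\sup_{q\ne0}\frac{|(Rqu)_{T-1}|}{\|Dq\|}\le\sqrt2\,\|u\| .
$$
A free response advanced by $\ell-1$ steps is again a free response. Hence some $x(0)$ gives $\|y\|\le\sqrt2\|u\|$ in (7). At the same time,
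$$
(v^\top\mathcal Wv)^{1/2}=\|[H]_K\|\gtrsim K^{-1/2}e^{c\,\Phi(K,C_2T)} .\qquad\blacksquare
$$

The pulse of Example 2.1 has unit norm and is $1$-persistently exciting of order $(T+1)/2$. For one input, parts (a) and (b) therefore show that persistent excitation is an optimal open-loop design against unknown $B$ and $x(0)$, up to the absolute constants and the factor $\sqrt K$. If $A$ is cyclic, the controllable single-input pairs $(A,B)$ are dense. By continuity, the examples in the proof can then be taken controllable.

For $\rho(A)\le1$ the theorem reduces to a geometric test. Define the normalized area
$$
\mathcal A(K,N)=NK\max_J\int_Jh_N(\theta)\,d\theta,
$$
where $J$ ranges over the arcs of length $1/K$.

**Corollary 3.1.** Consider any family of tuples $(A,k,\ell,L)$, of arbitrary dimensions, with $\rho(A)\le1$, $k\le\ell$ and $L\ge C_1(3d+K)$. If $\mathcal A(K,L/C_1)$ is bounded on the family, then $\gamma_A$ is bounded away from zero. If $\gamma_A$ is bounded away from zero, then $\mathcal A(K,C_2L)$ is bounded.

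*Proof.* Covering the circle by arcs of length $1/K$ and using (3), we find $V_N(1/K)\asymp\mathcal A(K,N)$. Hence $\Phi\lesssim1+\mathcal A$. By (3) and the monotonicity of $V_N$, we have $V_N(1/K)\lesssim(1+K\tau)V_N(\tau)$ for all $\tau>0$. Hence $\mathcal A\lesssim(1+\Phi)^2$. Since $K/\ell\le2$, Theorem 3.1(a) gives both claims. $\blacksquare$

The lower bound also extends to process noise.

**Corollary 3.2.** Let $x(t+1)=Ax(t)+Bu(t)+w(t)$, and let $u$ be $\alpha$-persistently exciting of order $L\ge C_1(3d+K)$. Then
$$
\sigma_{\min}(Z)\ge\frac{\alpha}{\sqrt2}\,e^{-C\Phi(K,L/C_1)}\,\lambda_{\min}(\mathcal W)^{1/2}-\Big(L\sum_{j<L}\|A^j\|^2\Big)^{1/2}\|w\| .
$$

*Proof.* Use the filters $f$ from the proof of Theorem 3.1, and let $\|v\|=1$. The right side of (8) acquires the term $(p_ww)_{t-1}$, where $p_w=f\xi^\top(I-zA)^{-1}$ is a polynomial of degree less than $L$. It is a truncation of $f\,[\xi^\top(I-zA)^{-1}]_L$. So $\|p_w\|^2\le\sum_{j<L}\|A^j\|^2$, and $\|p_w\|_\infty\le\sqrt L\,\|p_w\|$. The rest of the argument is unchanged. $\blacksquare$

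## 4. Examples

Let $k=\ell\le n$. Call $L_*$ a *critical order* of a family of matrices if two conditions hold:

- $\gamma_A\gtrsim1$ whenever $L$ exceeds a large absolute multiple of $L_*$;
- $\gamma_A\to0$ whenever $n\to\infty$ and $L/L_*\to0$.

We compute critical orders from Corollary 3.1 and the fact that $\gamma_A$ is nondecreasing in $L$.

*Cyclic shift.* If the eigenvalues are the $n$th roots of unity, then $\psi(s,\theta)=nP(ns,n\theta)\le n+2/s$. Hence $h_N\le3/N$ and $\mathcal A\le3$. An order $O(n)$ gives a dimension-free constant, although no mode is damped.

In the remaining examples $d=n$ and $\lambda_j=e^{-a_j}$ with $0\le a_j\le1$. Put $g(r)=\sum_{j=1}^n(r+a_j)^{-1}$. For $s\le1$, estimate (3) gives
$$
\psi(s,\theta)\lesssim g(s+|\theta|),\qquad\text{and}\qquad \psi(s,\theta)\gtrsim g(s)\ \text{ if }|\theta|\le s .
$$

*Equally spaced decay rates, $a_j=j/n$.* Here $g\lesssim n\log n$, so $h_N=0$ once $N$ exceeds a multiple of $n\log n$. Conversely, $g(n^{-1/4})\gtrsim n\log n$. If $N$ is below a small multiple of $n\log n$, then $h_N\ge n^{-1/4}$ for $|\theta|\le n^{-1/4}$, and so $\mathcal A\gtrsim\sqrt n$.

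*Diffusion, $a_j=j^2/n^2$.* Here $g(r)\lesssim n/\sqrt r$, and the reverse bound holds for $n^{-2}\le r\le1$. For $N$ below a small multiple of $n^2$, the profile $h_N$ thus has height and width of order $n^2/N^2$. In that range $\mathcal A\asymp\min\{Kn^4/N^3,\,n^2/N\}$. The upper bound holds for all $N\ge3n$.

*Jordan block at $1$, $a_j=0$.* Here $g(r)=n/r$, so the profile has height and width of order $n/N$. This gives $\mathcal A\asymp\min\{Kn^2/N,\,n\}$.

| Spectrum | Order needed for a dimension-free constant |
|---|---|
| $n$th roots of unity | $O(n)$ |
| $e^{-j/n}$, $1\le j\le n$ | $\Theta(n\log n)$ |
| $e^{-j^2/n^2}$, $1\le j\le n$ | $\Theta(n^{4/3}\ell^{1/3})$ |
| Jordan block at $1$ | $\Theta(n^2\ell)$ |

The rank statement asks for the same order $n+\ell$ in all four cases. The first three matrices can all be taken to be normal contractions, and the undamped one needs the least excitation. The required order therefore cannot be read off from the stability margin or from nonnormality. It is set by the way the eigenvalues accumulate near the unit circle.

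## 5. Conclusion

We bounded the best constant in the robust fundamental lemma from both sides by one functional of the spectrum. The bounds hold for every state matrix and every excitation order above an absolute multiple of $d+k+\ell$. For $\rho(A)\le1$ and $k\le\ell$, they decide when a dimension-free lemma holds, up to an absolute factor in the order.

The upper bounds are worst-case statements. They use specially chosen input matrices and initial states that may be large, so they do not restrict experiments started at rest. For $k\gg\ell$, a factor $\sqrt{K/\ell}$ also remains between the two bounds. Closing this gap, and finding the corresponding functional under a bound on the initial state, are left open.
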